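# Near-Optimal Sensor Scheduling over Shared Lossy Channels for Large Coupled Networks with Small Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear network of $N$ coupled, possibly unstable nodes is observed by $N$ sensors that share $M$ lossy channels. Each packet carries the sender's undelivered measurements, and scheduling is based on acknowledgments. The cost is the exact long-run mean-square error of the remote Kalman filter. It is assumed that the model is uniformly bounded and detectable, that $M$ is at least a fixed fraction of $N$, and that the loss probability lies below the classical threshold with a fixed margin. Given clusters of at most $K$ nodes, let $\delta$ be the squared coupling between clusters per node. When $\delta+K/N$ is small, a scheduler computed cluster by cluster is shown to be within a factor $1+O((\delta+K/N)^{c})$ of the best centralized adaptive policy, for a constant $c>0$. This gives an approximation scheme for large planar and minor-free networks, with no degree bound and no weak-coupling condition. For identical nodes on any undirected graph, it gives asymptotic optimality in polynomial time as the largest degree grows. In the other direction, estimating the optimal cost within a factor $1+c'\delta$ is NP-hard, already on 3-regular graphs.

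## 1 Introduction

Remote estimation of a large plant usually involves more sensors than channels. A scheduler must decide at every step which sensors may transmit, and it must react when their packets are lost.

For independent processes, the problem has a useful decomposition. Exact stability conditions are known [2], and the relaxation of Whittle [3] separates the Markov decision process (MDP) into one problem per sensor [4]. For coupled processes, Duan *et al.* [1] let each sensor send its whole backlog and showed that an upper bound on the estimation error then depends only on the ages of the sensors. They obtained a feasibility condition and an accelerated value iteration. However, their MDP is still exponentially large in $N$, and its cost is a bound rather than the error itself. How to schedule a large coupled network nearly optimally was left open.

Other methods give partial answers. Greedy algorithms have constant-factor or instance-dependent guarantees over finite horizons [5,6], while sensor selection for a general Kalman filter has no constant-factor approximation unless P = NP [7]. For correlated Wiener processes, age-based scheduling is within a constant factor of optimal [8]. The closest result is due to Shisher *et al.* [9], who approximate a non-separable age cost by a separable one and bound the gap in terms of the correlation. They assume bounded discounted losses, reliable channels and a global attractor. The scalable average-cost method of [10] needs bounded rewards and weak interactions. Boundedness matters here: in an unstable network, ignoring a single coupling can make the cost infinite (Section 4).

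In this paper, a scheduler with approximation ratio close to one is constructed for unstable coupled networks. The guarantees concern backlog transmissions with $M$ proportional to $N$, under uniform boundedness, detectability and packet-loss conditions (Assumption 1). The contributions are as follows:

1. The relative loss in exact mean-square error is bounded by a power of $\delta+K/N$ whenever this quantity is small (Theorem 1). The channel limit holds at every step, and no indexability or attractor condition is used.
2. Two classes of networks are shown to be tractable: large minor-free networks, and networks of identical nodes with a large maximum degree (Corollaries 1 and 2).
3. A loss of order $\delta$ in estimating the optimal cost cannot be avoided in polynomial time unless P = NP (Theorem 2).
4. On graphs of bounded degree, a guarantee of the same form is proved for the error bound optimized in [1] (Theorem 3).

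Several ingredients are borrowed. They are the average-budget relaxation [3], the use of a simulated process to drive the real one [11], separator decompositions [12,13], and sampling by leverage scores [14,15]. The new step is to use such sampling, on a small fraction of the channels, to suppress the unstable directions that the clusters cannot see.

Section 2 states the problem, Section 3 presents the results, Section 4 gives two examples and Section 5 concludes. The proofs are in the appendices.

*Notations:* Matrix inequalities are in the semidefinite order, and vector inequalities are entrywise. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a vector $s$, the entries of $s\wedge T$ and $s^+$ are $\min(s_i,T)$ and $\max(s_i,0)$. The all-ones vector is $\mathbf 1$. Unless stated otherwise, constants, including those in $O(\cdot)$, depend only on the parameters $(n,b,\lambda,\rho,\alpha)$ introduced in Section 2.

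## 2 Preliminaries and Problem Formulation

### 2.1 Remote State Estimation

The nodes $i\in V=\{1,\dots,N\}$ and their sensors obey
$$x_{k+1,i}=\sum_{j}\mathbf A_{ij}x_{k,j}+\omega_{k,i},\qquad y_{k,i}=C_ix_{k,i}+\nu_{k,i},$$
where $x_{k,i}\in\mathbb R^n$. The noises are independent, white and Gaussian, with covariances $Q_i>0$ and $R_i>0$. The network of [1] is the *homogeneous* case
$$\mathbf A=I_N\otimes A+\mu\,\mathcal A\otimes G, \tag{1}$$
where $\mu>0$ and $\mathcal A$ is the adjacency matrix of a loop-free graph. Whenever (1) is used below, the graph is undirected and $d$ denotes its largest degree.

At step $k$, a set $a_k$ of at most $M$ sensors transmits. A packet contains all undelivered measurements of its sender. It arrives one step later if $\beta_{k,i}=1$ and is lost otherwise. The $\beta_{k,i}$ are independent Bernoulli variables with means $\lambda_i$, independent of the noises, and the outcomes are acknowledged. The *age* of sensor $i$ satisfies
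$$s_{k+1,i}=\begin{cases}0,& i\in a_k\text{ and }\beta_{k,i}=1,\\ s_{k,i}+1,&\text{otherwise.}\end{cases} \tag{2}$$
Thus $y_{k-t,i}$ is available at step $k$ exactly when $t>s_{k,i}$. The holding time used in [1] is $s_{k,i}+1$.

Let $Q=\operatorname{diag}(Q_i)$ and $\Gamma_i=C_i^\top R_i^{-1}C_i$. For $S\subseteq V$, let $\Gamma_S$ be block diagonal, with blocks $\Gamma_i$ on $S$ and zero elsewhere. Define
$$\mathcal R_S(X)=\mathbf A(X^{-1}+\Gamma_S)^{-1}\mathbf A^\top+Q.$$
The filter starts with $s_0=0$ from the steady state $\bar P=\mathcal R_V(\bar P)$. Its error covariance at step $k$ is then $P(s_k)$, where
$$P(s)=\mathcal R_{S_1}\circ\cdots\circ\mathcal R_{S_t}(\bar P),\qquad S_u=\{i:s_i<u\}, \tag{3}$$
for any $t\ge\max_is_i$.

**Assumption 1.** There are constants $b,\rho>1$ and $\lambda,\alpha\in(0,1)$ such that:

1. $Q\ge I/b$, $\Gamma_V\le bI$, and the steady state exists with $\bar P\le bI$;
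2. $\|\mathbf A^t\|^2\le b\rho^t$ for all $t\ge0$, $\lambda_i\ge\lambda$ for all $i$, and $(1-\lambda)\rho<1$;
3. $\alpha N\le M\le N$.

Throughout, $q=1-\lambda$, and $\eta\in(0,1]$ is fixed so that $q\rho^{1+\eta}<1$.

**Remark 1.** The bound on $\bar P$ is detectability, uniformly in $N$. Item 2 is a uniform version of the classical loss condition, which is necessary already for uncoupled nodes with equal loss rates [2,4]. For (1), put $\tilde A=\sqrt{1+\mu}\,A$, $\tilde G=\sqrt{\mu+\mu^2}\,G$ and
$$\varrho=\|\tilde A^\top\tilde A+d^2\tilde G^\top\tilde G\|.$$
With the symmetric choice of square root, the feasibility condition of [1] is $q\varrho^{\lceil N/M\rceil}<1$. Young's inequality gives $\|\mathbf A\|^2\le\varrho$, so that condition implies item 2. When $\varrho>1$, it also bounds $N/M$, as in item 3.

**Lemma 1.** Under Assumption 1, the following statements hold.

1. $P(s)$ is nondecreasing in $s$, and $\operatorname{rank}(P(s')-P(s))\le n\sum_i|s_i'-s_i|$.
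2. $P(s+t\mathbf 1)\le\mathbf A^tP(s)(\mathbf A^t)^\top+O(\rho^t)I$, and $\|P(s\wedge t)\|=O(\rho^t)$.
3. For every integer $T\ge0$,
$$\operatorname{Tr}P(s)\le\operatorname{Tr}P(s\wedge T)+O(1)\sum_{t>T}\rho^t\,|\{i:s_i\ge t\}|.$$

See Appendix A for the proof. Part 3 is where the backlog protocol helps: however the nodes are coupled, the cost of large ages can be charged to individual sensors.

### 2.2 Problem of Interest

A policy $\pi$ chooses $a_k$ from all past decisions and acknowledgments, possibly at random. It does not see the measured values. Its cost is
$$J(\pi)=\limsup_{H\to\infty}\frac1H\sum_{k=0}^{H-1}\mathbb E\operatorname{Tr}P(s_k),$$
where the expectation includes the randomization of $\pi$. Let $J^*$ be the infimum over all policies with $|a_k|\le M$ at every step. Since $P(s)\ge Q$, one has $J^*\ge nN/b$.

**Problem 1.** Compute a policy with $J(\pi)\le(1+\varepsilon)J^*$ in time polynomial in $N$.

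Fix a partition of $V$ into *clusters* of at most $K$ nodes. Let $X$ be a matrix each of whose rows and columns belongs to a node. Denote by $X^\circ$ the matrix obtained by deleting all entries between different clusters. The *cut* of the partition is
$$\delta=\|\mathbf A-\mathbf A^\circ\|_F^2/N.$$
A small cut permits a few strong couplings between clusters, or many weak ones. It does not require $\|\mathbf A-\mathbf A^\circ\|$ to be small.

## 3 Main Results

### 3.1 Feasibility Conditions

Order the sensors by decreasing age, breaking ties by index. Reserving a few channels for the oldest sensors guarantees a finite cost, whatever the other channels do.

**Lemma 2.** Under Assumption 1, there are constants $c_0\ge1$ and $\theta\in(0,1)$ with the following property. If the $m\ge c_0$ oldest sensors transmit at every step and $T\ge c_0N/m$, then for all $k$,
$$\mathbb E\operatorname{Tr}P(s_k)\le\mathbb E\operatorname{Tr}P(s_k\wedge T)+O(\theta^TN).$$

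See Appendix B for the proof.

### 3.2 MDP Formulation for the Clusters

An integer $T$ controls the accuracy. Set
$$m=\lceil c_0N/T\rceil,\qquad h=\lceil21/\eta\rceil,\qquad\zeta=T^{-h},\qquad\sigma=3h+2.$$
For $s\in\{0,\dots,T\}^N$, define a symmetric matrix $\Omega(s)$ on vectors $z=(z_0,\dots,z_T)$, $z_t\in\mathbb R^{nN}$, by
$$z^\top\Omega(s)z=z_T^\top\bar P^{-1}z_T+\sum_{t=0}^{T-1}\|Q^{-1/2}(z_t-\mathbf Az_{t+1})\|^2+\sum_i\sum_{t=s_i+1}^Tz_{t,i}^\top\Gamma_iz_{t,i}. \tag{4}$$
This is the information matrix of $(x_k,\dots,x_{k-T})$ when the ages are $s$. The matrix $\Delta=\Omega(s)-\Omega(s)^\circ$ does not depend on $s$. Define
$$\Sigma=\Omega^{-1},\qquad\Sigma_\zeta=(\Omega+\zeta I)^{-1},\qquad\Theta=(\Omega^\circ+\zeta I)^{-1},\qquad\bar\Theta=\Theta+\zeta^{-1}\Theta(\Delta^2)^\circ\Theta.$$
Write $X_{tt}$ for the diagonal block of $X$ that belongs to $z_t$. Let $\Pi_i$ be the projection onto all coordinates of node $i$.

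**Lemma 3.** Under Assumption 1, for every $s\in\{0,\dots,T\}^N$:

1. $\Sigma(s)_{00}=P(s)$, $\ \Sigma(s)_{tt}\le P((s-t\mathbf 1)^+)$, and $\Sigma(s)\le(T+1)\operatorname{diag}_t(\Sigma(s)_{tt})$;
2. $\Theta(s)\le\Sigma_\zeta(s)^\circ\le\bar\Theta(s)$;
3. $\operatorname{Tr}(\bar\Theta(s)-\Theta(s))=O(\zeta^{-3}T\delta N)$.

See Appendix C for the proof. The one-stage cost and the *flag probabilities* are
$$f(s)=\operatorname{Tr}\Theta(s)_{00}+T^{-2}\operatorname{Tr}\Theta(s),$$
$$p_i(s)=\min\{1,\ T^{-5}(1+2b\,\ell_i(s))\},\qquad\ell_i(s)=\operatorname{Tr}(\Pi_i\bar\Theta(s)).$$
Both are local. Indeed, $f(s)=\sum_Bf_B(s_B)$ is a sum over clusters $B$, and $p_i$ depends only on the ages in the cluster of $i$.

Cluster $B$ is an MDP with states $s\in\{0,\dots,T\}^B$ and actions $a\subseteq B$. Its kernel $\mathcal P_B$ is given by (2), with ages capped at $T$. Let $\Phi(u)$ be the value of the following linear program in probability distributions $\phi_B$:
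$$\begin{aligned}\min\ &\sum_B\sum_{s,a}\phi_B(s,a)f_B(s)\\ \text{s.t. }&\sum_a\phi_B(s',a)=\sum_{s,a}\phi_B(s,a)\mathcal P_B(s'|s,a)\quad\text{for all }B,s',\\ &\sum_B\sum_{s,a}\phi_B(s,a)|a|\le u.\end{aligned} \tag{5}$$
It has at most $N(2T+2)^K$ variables.

### 3.3 Structure of Near-Optimal Policies

**Algorithm 1** (Cluster scheduling with flags and a reserve)

*Offline:* Solve (5) with $u=M-3m$, and denote its value by $\hat J$. Each cluster independently draws *virtual ages* $\hat s_{0,B}$ from the state marginal of $\phi_B$.

*At step $k$:*

1. Each cluster draws $\hat a_{k,B}$ from $\phi_B(\cdot\,|\,\hat s_{k,B})$. Let $\hat a_k$ be the union of these sets.
2. Each sensor $i$ is flagged independently with probability $p_i(\hat s_k)$. Let $\mathcal F_k$ be the flagged set, with $\mathcal F_l=\emptyset$ for $l<0$.
3. The sensors in $\tilde a_k=\hat a_k\cup\mathcal F_k\cup\dots\cup\mathcal F_{k-T+1}$ request a channel.
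4. The $m$ oldest sensors, according to the real ages, transmit. If $|\tilde a_k|\le M-m$, all requesting sensors transmit as well.
5. The virtual ages are updated by (2) under the action $\hat a_k$ and capped at $T$. A sensor in $\hat a_k$ uses its acknowledgment if it transmitted, and a private Bernoulli($\lambda_i$) variable otherwise.

Only step 4 needs coordination between clusters, and it uses nothing but the requests and the ages. The reserve alone would allow errors that are exponential in $T$. The next lemma shows how the flags bring this scale down to a polynomial.

**Lemma 4.** Let Assumption 1 hold and let $T$ exceed a suitable constant. Fix $s\in\{0,\dots,T\}^N$, flag the sensors independently with probabilities $p_i(s)$, and obtain $s'$ by setting the flagged ages to zero. The expected number of eigenvalues of $P(s')$ above $\Lambda=4bT^8$ is at most $n(T+1)Ne^{-T^2/8}$.

See Appendix D for the proof. The main result can now be stated.

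**Theorem 1.** Under Assumption 1, there are constants $T_0$ and $c_1$ such that the following holds. If $T\ge T_0$ and
$$\delta+K/N\le T^{-\sigma},$$
then the policy $\pi$ of Algorithm 1 uses at most $M$ channels at every step, and
$$J(\pi)\le\Big(1+\frac{c_1}{T}\Big)J^*,\qquad|\hat J-J^*|\le\frac{c_1}{T}J^*.$$
The offline computation takes time $T^{O(K)}\operatorname{poly}(N)$.

See Appendix E for the proof. The largest admissible $T$ gives the relative gap $O((\delta+K/N)^{1/\sigma})$.

**Remark 2.** The running time treats $\bar P$ as given. Inverse-polynomial accuracy suffices, because the proof tolerates an error $N/T$ in $f$ and an overestimate of each $\ell_i$ by one. The exponents have not been optimized, and the guarantee is informative only for very large networks.

Two classes of networks with small cuts are treated next. The proofs are in Appendix F.

**Corollary 1.** Let Assumption 1 hold. Suppose that the graph of nonzero couplings excludes a fixed minor, as planar graphs do. There is a constant $c$, depending also on that minor, such that for $0<\varepsilon\le1/2$ and $N\ge\varepsilon^{-c}$, Problem 1 is solved in time $2^{\varepsilon^{-c}}\operatorname{poly}(N)$.

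**Corollary 2.** Let Assumption 1 hold for the homogeneous network (1) on any undirected graph whose largest degree $d$ exceeds a suitable constant. With single-node clusters and a suitable $T$, Algorithm 1 is designed in polynomial time and satisfies
$$J(\pi)\le\big(1+O(d^{-1/(2\sigma)})\big)J^*.$$

In Corollary 2, the bound on $\|\mathbf A\|$ makes each individual coupling weak. Their combined effect can still be large enough to destabilize the network.

### 3.4 A Lower Bound and the Distributed Estimation Framework

Some restriction on the cut is needed, even without packet loss.

**Theorem 2.** There are absolute constants $\mu_0,c_2>0$ such that the following holds for every fixed rational $\mu\in(0,\mu_0]$. Consider (1) on 3-regular graphs, with $n=1$, $A=G=C_i=Q_i=1$, $R_i=2$, $\lambda_i=1$ and $M=N/2$. These instances satisfy Assumption 1 with fixed constants, and single-node clusters have $\delta=3\mu^2$. It is NP-hard to estimate $J^*$ with relative error at most $c_2\delta$.

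See Appendix G for the proof. For estimating $J^*$, Theorems 1 and 2 bound the achievable error from above and below by powers of $\delta$.

So far the receiver has been a centralized Kalman filter. In [1], the packets carry distributed estimates and the cost is an upper bound on their error. That cost can be written as follows. Put $F_{ii}=\tilde A$ and $F_{ij}=\sqrt{d_i}\,\mathcal A_{ij}\tilde G$ for $j\ne i$, where $d_i$ is the degree of $i$. Let $P_i\le\breve P_i=Q_i+\sum_jF_{ij}P_jF_{ij}^\top$ be the steady-state bounds of [1]. The cost is $g(s)=\sum_i\operatorname{Tr}Z_i(s)$, where
$$Z_i(s)=Q_i+\sum_jF_{ij}Y_jF_{ij}^\top,\qquad Y_j=\begin{cases}P_j,&s_j=0,\\Z_j((s-\mathbf 1)^+),&s_j\ge1.\end{cases} \tag{6}$$

**Theorem 3.** For the network (1), suppose that $Q_i\ge I/b$, $\breve P_i\le bI$, $\lambda_i\ge\lambda$ and $\alpha N\le M\le N$, and that $\varrho\le\rho$ for some $\rho\in(1,1/q)$. Let $U$ be the set of nodes with a neighbor in another cluster. Then Theorem 1 holds for a variant of Algorithm 1, with $g$ in place of $\operatorname{Tr}P$ and $|U|/N$ in place of $\delta$. The constants $T_0,c_1,\sigma$ now depend also on $d$.

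The variant and the proof are given in Appendix H. The formulation in [1] fills all $M$ channels and adds a constant transmission charge. Since $g$ is nondecreasing, filling idle channels cannot increase it, so the guarantee applies to that formulation too.

## 4 Examples

The two cases below are analytical. In both, $n=1$, $C_i=Q_i=R_i=1$, $M=\lfloor N/2\rfloor$, and the clusters are single nodes.

**Case 1:** Let $\lambda_i=1$. Nodes 1 and 2 have $\mathbf A_{12}=\mathbf A_{21}=2$ and $\mathbf A_{11}=\mathbf A_{22}=0$. The other nodes are uncoupled random walks, so $\delta=8/N$. If the coupling is deleted, nodes 1 and 2 become white noise and their delayed measurements are useless. An optimal policy for that model need never serve them, and its true cost is then infinite. In Algorithm 1, the term $\zeta^{-1}\Theta(\Delta^2)^\circ\Theta$ gives $p_1=p_2=1$ for large $T$, so both sensors always request a channel.

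**Case 2:** Consider (1) on any $d$-regular graph, including an expander, with $A=G=1$, $\mu=1/d$ and $\lambda_i=0.8$. The coupling raises the spectral radius from 1 to 2. Since $\varrho>d+2$, the feasibility condition of [1] fails for every $d\ge3$. In contrast, Assumption 1 holds with $\rho=4$ and $b=5$, and $\delta=1/d$. Algorithm 1 is therefore asymptotically optimal as $d\to\infty$.

## 5 Conclusion

Under Assumption 1, a large coupled network with a small cut can be scheduled nearly optimally by solving small MDPs linked by one budget constraint. A small fraction of the channels, assigned by local leverage scores and by age, controls the instability that the decomposition overlooks. On general sparse graphs, accurate approximation is NP-hard. The best exponent of $\delta$, the regime $M=o(N)$, and packets without backlogs are not settled here.

## Appendices

### A Proof of Lemma 1

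The map $\mathcal R_S(X)$ is nondecreasing in $X$ and nonincreasing in $S$, which gives monotonicity. Changing one age by one changes a single $\Gamma_{S_u}$ in (3) by a matrix of rank at most $n$. Since $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$, the remaining operations do not increase the rank of the difference. This proves part 1.

By (3), $P(s+\mathbf 1)=\mathbf AP(s)\mathbf A^\top+Q$. Iterating and using $Q\le\bar P\le bI$ gives the first bound of part 2. The second follows from $P(s\wedge t)\le P(t\mathbf 1)$.

Finally, $P(s\wedge t)-P(s\wedge(t-1))$ is positive semidefinite. Its norm is $O(\rho^t)$ and its rank is at most $n|\{i:s_i\ge t\}|$. Summing the traces over $t>T$ proves part 3. ∎

### B Proof of Lemma 2

Set
$$\gamma=\frac{\eta}{1+\eta},\qquad\theta=\rho q^{1-\gamma}<1,\qquad c_0=\frac{4\max\{1,\ln(1/q)\}}{\lambda\gamma}.$$
Fix $t>T$ and suppose that $s_{k,i}\ge t$. Then sensor $i$ has no delivery at steps $k-t,\dots,k-1$. During these steps no sensor overtakes $i$ in the order, and every sensor with a delivery falls behind $i$. Let $w=\lceil\gamma t\rceil$. There are two possibilities.

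First, $i$ may stay outside the $m$ oldest sensors for the first $w$ steps. All $wm$ reserved transmissions in these steps are then made by sensors ahead of $i$, so fewer than $N$ of them succeed. Let $X$ count the reserved successes in these steps. Conditioning step by step gives $\mathbb E2^{-X}\le(1-\lambda/2)^{wm}$. Hence
$$\Pr(X<N)\le2^Ne^{-\lambda\gamma tm/2}\le e^{-\lambda\gamma tm/4}\le q^t.$$

Otherwise, $i$ transmits and fails at each of the last $t-w+1\ge(1-\gamma)t$ steps. This has probability at most $q^{(1-\gamma)t}$.

Therefore $\rho^t\Pr(s_{k,i}\ge t)\le2\theta^t$, and Lemma 1(3) completes the proof. ∎

### C Proof of Lemma 3

**Part 1.** The matrix $\Sigma(s)$ is the conditional covariance of a Gaussian trajectory that starts at $z_T$ with covariance $\bar P$, given the measurements counted in (4). By (3), $\Sigma(s)_{00}=P(s)$. Discarding the measurements of $z_1,\dots,z_t$ increases the covariance of $z_t$ to
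$$\mathcal R_{S_{t+1}}\circ\dots\circ\mathcal R_{S_T}(\bar P)=P((s-t\mathbf 1)^+).$$
The last inequality holds for any positive semidefinite matrix with $T+1$ diagonal blocks, by the Cauchy–Schwarz inequality.

**Part 2.** Applying the resolvent identity twice gives
$$\Sigma_\zeta=\Theta-\Theta\Delta\Theta+\Theta\Delta\Sigma_\zeta\Delta\Theta.$$
Since $\Theta=\Theta^\circ$ and $\Delta^\circ=0$, one has $(\Theta\Delta\Theta)^\circ=0$. The claim follows because $0\le\Sigma_\zeta\le\zeta^{-1}I$ and the map $X\mapsto X^\circ$ preserves the semidefinite order.

**Part 3.** Since $\|\Theta\|\le\zeta^{-1}$, it suffices to prove $\|\Delta\|_F^2=O(T\delta N)$.

Give each cluster an independent uniform sign. Let $D$ multiply every coordinate by the sign of its cluster, and write $X'=DXD$. Then
$$\mathbb E\|X-X'\|_F^2=2\|X-X^\circ\|_F^2. \tag{7}$$
The matrices $Q$ and $\Gamma_S$ are unchanged by this operation. Hence $\bar P'$ is a steady state for $\mathbf A'$, and $\Omega'$ is given by (4) with $(\mathbf A',\bar P')$.

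Put $W=(\bar P^{-1}+\Gamma_V)^{-1}$ and $L=\mathbf AW\bar P^{-1}$. Then
$$L\bar PL^\top\le\mathbf AW\mathbf A^\top=\bar P-Q\le(1-b^{-2})\bar P,$$
so $\|L^t\|^2=\|(L')^t\|^2\le b^2(1-b^{-2})^t$. Subtract the two Riccati equations and use $W-W'=W\bar P^{-1}(\bar P-\bar P')(\bar P')^{-1}W'$. This gives
$$\bar P-\bar P'=L(\bar P-\bar P')(L')^\top+\mathbf AW(\mathbf A-\mathbf A')^\top+(\mathbf A-\mathbf A')W'(\mathbf A')^\top.$$
Iterating yields $\|\bar P-\bar P'\|_F=O(\|\mathbf A-\mathbf A'\|_F)$. The same bound holds for the inverses, because $\bar P\ge I/b$.

The matrix $\Omega-\Omega'$ is block tridiagonal in time, and each block now has Frobenius norm $O(\|\mathbf A-\mathbf A'\|_F)$. Thus $\|\Omega-\Omega'\|_F^2=O(T\|\mathbf A-\mathbf A'\|_F^2)$. Taking expectations and using (7) proves the claim. ∎

### D Proof of Lemma 4

The following matrix Chernoff bound is used [16, Lemmas 3.4 and 5.8]. If $X_j$ are independent random symmetric matrices with $0\le X_j\le I$, then
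$$\mathbb E\operatorname{Tr}\exp\Big(-\sum_jX_j\Big)\le\operatorname{Tr}\exp\Big(-(1-e^{-1})\sum_j\mathbb EX_j\Big). \tag{8}$$

Write $\Omega(0)=\Omega(s)+\sum_i\Xi_i$, where $\Xi_i$ is the information in the backlog of sensor $i$. Then $0\le\Xi_i\le b\Pi_i$. Set $\xi=T^{-7}$ and
$$\Psi=\Omega(s)+\xi\sum_i\Xi_i=(1-\xi)\Omega(s)+\xi\Omega(0).$$
Lemma 3(1) gives $\Omega(0)\ge I/(b(T+1))$. For large $T$, it follows that
$$\Psi\ge\frac2\Lambda I,\qquad\Psi\ge\frac12(\Omega(s)+\zeta I).$$
By Lemma 3(2),
$$\|\Psi^{-1/2}\Xi_i\Psi^{-1/2}\|\le\operatorname{Tr}(\Psi^{-1}\Xi_i)\le2b\operatorname{Tr}(\Pi_i\Sigma_\zeta(s))\le2b\,\ell_i(s). \tag{9}$$

Let $\chi_i$ indicate that $i$ is flagged, and define
$$Y=\Omega(s)+\sum_i\chi_i\frac{\xi}{p_i}\Xi_i,\qquad\tilde Y=\Psi^{-1/2}Y\Psi^{-1/2}.$$
Then $\mathbb E\tilde Y=I$. Also $Y\le\Omega(s')$, because $p_i\ge\xi$.

By (9), each term of $T^2\tilde Y$ with $p_i<1$ has norm at most one. The other terms are deterministic and can be split into positive semidefinite pieces of norm at most one. Hence (8) gives
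$$\mathbb E\operatorname{Tr}e^{-T^2\tilde Y}\le n(T+1)Ne^{-(1-1/e)T^2}.$$
Let $v$ count the eigenvalues of $\tilde Y$ below $1/2$. Since $1/2-1/e>1/8$, one obtains $\mathbb Ev\le n(T+1)Ne^{-T^2/8}$.

On a subspace of codimension $v$, one has $z^\top\Omega(s')z\ge\frac12z^\top\Psi z\ge\|z\|^2/\Lambda$. By the min–max principle, $\Sigma(s')$ has at most $v$ eigenvalues above $\Lambda$. The same is true of its principal submatrix $P(s')$. ∎

### E Proof of Theorem 1

The channel limit is enforced by step 4. The running time follows from the size of (5), whose coefficients require inverses of order at most $nK(T+1)$.

Take $T_0$ large. The hypothesis gives $N/K\ge T^4$, and Lemma 3(3) gives
$$\operatorname{Tr}(\bar\Theta-\Theta)=O(N/T). \tag{10}$$

**Part 1: (The linear program is a lower bound)** Consider any policy $\pi'$ that uses at most $u$ channels. Ages grow by at most one per step, so $(s_k\wedge T-t\mathbf 1)^+\le s_{k-t}$. For $k\ge T$, Lemma 3 therefore gives
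$$\operatorname{Tr}\Theta(s_k\wedge T)_{tt}\le\operatorname{Tr}\Sigma(s_k\wedge T)_{tt}\le\operatorname{Tr}P(s_{k-t}).$$
Any joint limit point of the time-averaged laws of $(s_{k,B}\wedge T,\ a_k\cap B)$ is feasible in (5). Consequently,
$$\Phi(u)\le(1+2/T)J(\pi').$$

Now apply Lemma 2, with a constant truncation level, to the policy that serves the $\lfloor M/2\rfloor$ oldest sensors. By Lemma 1(2), its cost is $O(N)$. Thus $J^*=O(N)$ and $\Phi(M/2)=O(N)$. Mix optimal solutions for the budgets $M$ and $M/2$, giving the latter the weight $6m/M=O(1/T)$. The mixture has budget $M-3m$, so
$$\hat J\le J^*+O(N/T)=O(N). \tag{11}$$

**Part 2: (Requests are almost always granted)** For the analysis, identify each private variable in step 5 with the unused variable $\beta_{k,i}$. This does not change the law of the process, because the decisions at step $k$ are independent of $\beta_k$. The requests of different clusters are then independent, and $(\hat s_{k,B},\hat a_{k,B})$ has law $\phi_B$ at every step.

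Let $\tilde s_k$ be the ages, started at zero and capped at $T$, that result if exactly the sets $\tilde a_k$ transmit. Then $\tilde s_k\le\hat s_k$.

By (10) and (11),
$$\mathbb E\sum_i\ell_i(\hat s_k)\le T^2\hat J+O(N/T)=O(T^2N).$$
Hence $\mathbb E|\mathcal F_k|=O(N/T^3)$, and
$$\mathbb E|\tilde a_k|\le M-3m+N/T\le M-2m.$$
Since $\sum_B|B|^2\le KN$, Hoeffding's inequality gives
$$\Pr(|\tilde a_k|>M-m)\le e^{-2m^2/(KN)}\le e^{-T^2}.$$

Let $k\ge T$. If all requests at steps $k-T,\dots,k-1$ are granted, then $s_k\wedge T\le\tilde s_k$. In every case, $\operatorname{Tr}P(s_k\wedge T)=O(\rho^TN)$. Together with Lemma 2, this yields
$$\mathbb E\operatorname{Tr}P(s_k)\le\mathbb E\operatorname{Tr}P(\tilde s_k)+O\big((\theta^T+T\rho^Te^{-T^2})N\big). \tag{12}$$
The last term is $O(N/T)$.

**Part 3: (A polynomial moment bound)** Fix $k\ge T$ and $0\le t\le T$. Every sensor in $\mathcal F_{k-t}$ requests at steps $k-t,\dots,k-1$. Let $\mathcal L$ consist of those flagged sensors whose $t$ channel variables are all zero. Then $\mathbb E|\mathcal L|\le q^tN$.

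Obtain $s'$ from $\hat s_{k-t}$ by setting the ages in $\mathcal F_{k-t}$ to zero. Obtain $s''$ by doing so only on $\mathcal F_{k-t}\setminus\mathcal L$. Then
$$\tilde s_k\le s''+t\mathbf 1,\qquad\operatorname{rank}(P(s'')-P(s'))\le nT|\mathcal L|.$$
Suppose that $P(s')$ has $v$ eigenvalues above $\Lambda$. Then $P(s'')$ is at most $\Lambda I$ plus a positive semidefinite matrix of rank at most $v+nT|\mathcal L|$. By Lemma 1, there is a constant $c_3$ such that the number $v_t$ of eigenvalues of $P(\tilde s_k)$ above $c_3\Lambda\rho^t$ is at most $v+nT|\mathcal L|$. Lemma 4, applied conditionally on $\hat s_{k-t}$, gives
$$\mathbb Ev_t\le n(T+1)N(e^{-T^2/8}+q^t)=O(Tq^tN).$$
By Lemma 1(2), $c_3$ can be chosen so that no eigenvalue exceeds $c_3\Lambda\rho^T$. Since $q\rho^{1+\eta}<1$ and $\eta\le1$,
$$\mathbb E\operatorname{Tr}\big(P(\tilde s_k)^{1+\eta}\big)\le(c_3\Lambda)^{1+\eta}\Big(nN+\sum_{t=0}^{T-1}\rho^{(t+1)(1+\eta)}\mathbb Ev_t\Big)=O(T^{17}N).$$

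For $k\ge2T$, Lemma 3(1) gives $\Sigma(\tilde s_k)\le(T+1)\operatorname{diag}_t(P(\tilde s_{k-t}))$. Eigenvalues are monotone in the semidefinite order, so
$$\mathbb E\operatorname{Tr}\big(\Sigma(\tilde s_k)^{1+\eta}\big)=O(T^{20}N). \tag{13}$$

**Part 4: (Comparison with the clusters)** For $x\ge0$, one has $0\le x-x/(1+\zeta x)\le\zeta^\eta x^{1+\eta}$. Since $\zeta^\eta\le T^{-21}$, it follows from (13) that
$$\mathbb E\operatorname{Tr}\big(\Sigma(\tilde s_k)-\Sigma_\zeta(\tilde s_k)\big)=O(N/T).$$
Use this bound, then $\tilde s_k\le\hat s_k$, and then Lemma 3(2) with (10). For $k\ge2T$,
$$\begin{aligned}\mathbb E\operatorname{Tr}P(\tilde s_k)&\le\mathbb E\operatorname{Tr}\Sigma_\zeta(\hat s_k)_{00}+O(N/T)\\&\le\mathbb E\operatorname{Tr}\Theta(\hat s_k)_{00}+O(N/T)\le\hat J+O(N/T).\end{aligned} \tag{14}$$
The first $2T$ steps have finite cost. Combining (11), (12) and (14) gives
$$J^*\le J(\pi)\le\hat J+O(N/T)\le J^*+O(N/T).$$
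Both assertions follow from $J^*\ge nN/b$. ∎

### F Proofs of Corollaries 1 and 2

In a graph that excludes a fixed minor, one can find in polynomial time a set $S$ of $O(N/\sqrt K)$ nodes whose removal leaves components of at most $K$ nodes [12,13]. Take these components and the individual nodes of $S$ as clusters.

Every entry of $\mathbf A-\mathbf A^\circ$ that is nonzero lies in a row or column belonging to $S$. Each row and column of $\mathbf A$ has norm at most $\|\mathbf A\|$, so
$$\delta\le2n\|\mathbf A\|^2|S|/N=O(K^{-1/2}).$$
Choose $T=\lceil\max\{T_0,c_1/\varepsilon\}\rceil$, and choose $K=O(T^{2\sigma})$ so that $\delta\le T^{-\sigma}/2$. Theorem 1 applies once $N\ge2KT^\sigma$. This proves Corollary 1.

For (1) with single-node clusters,
$$\mu\|G\|\,\|\mathcal A\|=\|\mathbf A-\mathbf A^\circ\|\le2\|\mathbf A\|.$$
The average degree $\bar d$ and the number $\sqrt d$ are both at most $\|\mathcal A\|$. Hence
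$$\delta=\mu^2\|G\|_F^2\,\bar d\le4n\|\mathbf A\|^2/\|\mathcal A\|=O(d^{-1/2}).$$
Since $1/N\le1/d$, Theorem 1 applies with $T$ of order $d^{1/(2\sigma)}$. This proves Corollary 2. ∎

### G Proof of Theorem 2

There is a constant $\upsilon>0$ for which it is NP-hard to estimate the maximum cut of a 3-regular graph within $\upsilon$ times its number of nodes [17]. Given such a graph $\mathcal H$, let the network consist of two disjoint copies of $\mathcal H$. Its largest bisection cuts $2\operatorname{maxcut}(\mathcal H)$ edges, since opposite sides of a maximum cut can be chosen in the two copies.

Here $\mathbf A=I+\mu\mathcal A$ is symmetric. Thus $\bar P=p(\mathbf A)$, where $p(a)$ is the positive solution of $p=1+2a^2p/(p+2)$. For small $\mu$, Assumption 1 holds with fixed constants. Since $p(1)=2$ and $p'(1)=8/3$,
$$\bar P^{-1}=\tfrac12I-\tfrac23\mu\mathcal A+c_4\mu^2\mathcal A^2+O(\mu^3)$$
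in spectral norm, for a rational constant $c_4$.

Let $|S|=N/2$. Put $D=(\frac12I+\Gamma_S)^{-1}=\operatorname{diag}(u_i)$, so that $u_i=1$ on $S$ and $u_i=2$ elsewhere. Then
$$(\bar P^{-1}+\Gamma_S)^{-1}=D+\tfrac23\mu D\mathcal AD+\mu^2\big(\tfrac49D\mathcal AD\mathcal AD-c_4D\mathcal A^2D\big)+O(\mu^3).$$
Multiply by $\mathbf A^2=I+2\mu\mathcal A+\mu^2\mathcal A^2$ and take the trace. The first-order terms vanish. By regularity, the only second-order term that depends on the choice of $S$ is the sum over edges
$$\mu^2\sum_{\{i,j\}}u_iu_j\Big(\tfrac49(u_i+u_j)+\tfrac83\Big).$$
An edge contributes $32/9$ inside $S$, $160/9$ outside $S$, and $72/9$ across the cut. The two sides of a bisection of a regular graph contain equally many edges. Therefore
$$\operatorname{Tr}\mathcal R_S(\bar P)=\big(\tfrac52+c_5\mu^2\big)N-\tfrac83\mu^2\operatorname{cut}(S)+O(\mu^3N),$$
with a rational constant $c_5$.

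Under any policy, at most $N/2$ ages are zero at each step $k\ge1$. By monotonicity, the cost of that step is at least $\min_{|S|=N/2}\operatorname{Tr}\mathcal R_S(\bar P)$. Conversely, alternating between $S$ and $V\setminus S$ attains the average of their two values, and their cuts are equal. Hence
$$J^*=\big(\tfrac52+c_5\mu^2\big)N-\tfrac{16}3\mu^2\operatorname{maxcut}(\mathcal H)+O(\mu^3N).$$
An estimate of $J^*$ with relative error $3c_2\mu^2$ determines $\operatorname{maxcut}(\mathcal H)$ within $O((c_2+\mu)N)$. This is below $\upsilon N/2$ when $c_2$ and $\mu_0$ are small. ∎

### H Proof of Theorem 3

A *walk* is a sequence $w=(i_0,\dots,i_t)$ in which consecutive nodes are equal or adjacent. It is *open* for $s$ if $s_{i_u}\ge u$ for all $u$. Put $F_w=F_{i_0i_1}\cdots F_{i_{t-1}i_t}$, and give $w$ the nonnegative weight $\operatorname{Tr}(F_w(\breve P_{i_t}-P_{i_t})F_w^\top)$. Unfolding (6) shows that
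$$e_i(s):=\operatorname{Tr}(Z_i(s)-P_i)$$
is the total weight of the open walks starting at $i$.

Since $\sum_iF_{ij}^\top F_{ij}\le\rho I$, the walks of length $t$ ending at any given node satisfy
$$\sum_wF_w^\top F_w\le\rho^tI. \tag{15}$$
Capping the ages at $T$ removes exactly the open walks longer than $T$. It follows that $g$ is nondecreasing, that $g(s\wedge T)=O(\rho^TN)$, and that $g$ satisfies Lemma 1(3). Thus Lemma 2 holds for $g$. Also $g\ge nN/b$.

Algorithm 1 is modified in two places. First, $f(s)$ becomes $\sum_i\operatorname{Tr}P_i$ plus the weight of the open walks that stay in one cluster. Second, the requests become $\tilde a_k=\hat a_k\cup\mathcal W$, where $\mathcal W$ consists of the nodes within distance
$$r=\lceil\ln T/\ln(1/(q\rho))\rceil$$
of $U$. Since $|\mathcal W|\le(d+1)^r|U|$, the exponent $\sigma\ge4$ can be chosen so that $\rho^r|\mathcal W|\le N/T$.

The new $f$ is a sum over clusters and satisfies $f\le g$. Parts 1 and 2 of Appendix E therefore give (11) and (12) for $g$. It remains to prove (14) for $g$.

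For $k\ge T$, the law of $\tilde s_k$ does not depend on $k$. Put $\bar e_j=\mathbb Ee_j(\tilde s_k)$ and $\bar e=\sum_j\bar e_j<\infty$. Now let $k\ge2T$, and consider the walks open for $\tilde s_k$ that have $i_t=j\in\mathcal W$. Such a walk requires $\beta_{k-t,j}=\dots=\beta_{k-1,j}=0$. Its part from $i_t$ onward is open for $\tilde s_{k-t}$, which is independent of these channel variables. By (15), the expected total weight of these walks is at most
$$(q\rho)^t\,\bar e_j. \tag{16}$$

Every walk that leaves a cluster visits $U$. Summing (16) over $t$ and $j\in U$, and using $\tilde s_k\le\hat s_k$ for the other walks, gives
$$\mathbb Eg(\tilde s_k)\le\hat J+O(1)\sum_{j\in U}\bar e_j.$$
A walk that starts in $U$ and has length less than $r$ ends in $\mathcal W$. By (15), such walks have total weight $O(\rho^r|\mathcal W|)=O(N/T)$. Every other walk starting in $U$ has $i_r\in\mathcal W$. By (16), these walks have expected weight at most $(q\rho)^r\bar e\le\bar e/T$. Therefore
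$$\bar e\le\mathbb Eg(\tilde s_k)\le\hat J+O\big((N+\bar e)/T\big).$$
For large $T$, this implies $\bar e=O(N)$, and then $\mathbb Eg(\tilde s_k)\le\hat J+O(N/T)$. The proof concludes as in Appendix E. ∎
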